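# The critical barrier amplification for stochastic gradient descent with sampled linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrier amplification strengthens the correction that stochastic gradient descent applies when a sampled linear constraint is violated. We ask how much amplification makes the output feasible. When the constraints are random tangent half-spaces of a smooth convex body in $\mathbb R^d$, $d\ge3$, the answer depends only on the dimension. Call the ratio of the correction to a small violation the *gain*, so that projection has gain 1 and reflection has gain 2. Below the gain $(d+3)/2$, the averaged iterate is almost surely eventually infeasible. Above it, the average is almost surely eventually strictly feasible, even for constraints that were never sampled. At the threshold the leading error cancels, and the maximum violation and the objective error after $N$ steps are both $O(N^{-4/(d+3)})$ in expectation. For $d\ge6$, this is of smaller order than the error made by solving the program with the same $N$ constraints exactly. The results extend to constraints with random slack. When small slacks are sufficiently rare, the critical method is minimax optimal among all algorithms.

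**AMS subject classifications (2020):** Primary 90C15, 90C34; Secondary 62L20, 65K05, 90C25.

**Keywords:** Stochastic gradient descent, Barrier amplification, Constraint sampling, Scenario approach, Minimax rate

## 1 Introduction

Stochastic gradient descent (SGD) can handle a very large family of linear constraints by examining one of them per iteration. The sampled constraint may be enforced by a relaxed projection [16, 19], a penalty [8], or a relaxed logarithmic barrier [7]. Fillali, Addoune, and Zeghdane [9] multiply the barrier gradient by a factor that grows with the sampled violation. The constraints of their main test problem, taken from [7], are random tangent half-spaces of an ellipsoid. They observe smaller violations together with larger errors, and they tune the amplification separately for each regime.

This raises a question. *How much amplification makes the output feasible, and must accuracy be given up in exchange?*

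Existing theory does not answer it. Rates for random projection methods [4, 15, 19] are proved for relaxation parameters in $(0,2)$ under linear regularity, which bounds the squared distance to the feasible set by a multiple of the mean squared violation. This condition fails for the tangent half-spaces of a smooth body (Lemma 1). Combettes and Madariaga [6] allow random relaxations above 2, but retain Fejér monotonicity in the mean. The standard method that needs no linear regularity is the scenario approach [3], which solves the program formed by all sampled constraints. Its worst-case violation and optimal value are bounded in [12, 14]. In the tangent model its error is at least of order $N^{-2/(d-1)}$ (Proposition 1).

In this paper, we answer the question in terms of one exponent $\alpha$. A point at distance $v$ from the feasible set violates a sampled constraint with probability of order $v^\alpha$. For tangent half-spaces, $\alpha=(d-1)/2$. We prove three results.

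- **Sharp threshold:** The averaged iterate is eventually infeasible if the gain is below $\alpha+2$, and eventually strictly feasible if it is above (Theorem 1). The threshold does not depend on the objective, the curvature of the body, or the density of the sampled normals.

- **Faster rate:** Every noncritical gain converges more slowly than $N^{-1/(\alpha+1)}$. The critical gain attains $N^{-2/(\alpha+2)}$ (Theorem 2). For $\alpha>2$ this beats the scenario approach, although the method stores only two vectors.

- **Optimality:** For a class of constraint laws with random slack, no algorithm has a better worst-case rate (Theorem 3). For exactly tangent constraints our lower bound is $N^{-4/(d-1)}$, so a gap remains in that case.

Several ingredients have precedents. Reflection removes the leading bias of projection in the simulation of reflected diffusions [2]. A critical learning rate above 2 appears in the statistical mechanics of on-line perceptron learning [1]. Reading a mean off the drift of a square is Kingman's device [13], and iterate averaging is classical [17]. In endpoint and boundary estimation, using many near-extreme observations is known to improve on using only the most extreme ones [10, 11], and the exponent $2/(\alpha+2)$ is familiar from the scalar problem. To our knowledge, the feasibility threshold and its use in constrained optimization are new.

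Section 2 describes the model and the method. Section 3 proves the threshold, and Section 4 proves the rates and lower bounds. Section 5 treats two examples, and Section 6 concludes.

## 2 The proposed methodology

### 2.1 Problem formulation and assumptions

Let $d\ge3$. Write $S$ for the unit sphere and $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and put $t_\pm=\max\{\pm t,0\}$. For a random pair $(a,b)\in S\times\mathbb R$, consider

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g(x):=a^Tx-b\le0\quad\text{almost surely}.\tag{1}$$

Let $K$ be the feasible set, $\sigma(a)=\max_{x\in K}a^Tx$ its support function, and $s=b-\sigma(a)\ge0$ the *slack* of the sampled constraint.

**Assumption 1** (Objective)**.** The function $f$ is $\mu$-strongly convex and $L$-smooth. Its unconstrained minimizer lies outside $K$.

**Assumption 2** (Feasible set)**.** We have $K=K_0+\rho\mathbb B$, where $K_0$ is nonempty, compact and convex, and $\rho>0$. The function $\sigma$ is $C^4$ on $S$.

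**Assumption 3** (Constraint law)**.** The normal $a$ has a density on $S$. Let $\pi(a,t)$ be this density multiplied by $\mathbb P(s<t\mid a)$. There are $\beta\ge0$, $t_0>0$ and a positive function $p\in C^2(S)$ such that

$$|\pi(a,t)-p(a)t^\beta|\le C_0t^{\beta+1}\qquad(a\in S,\ 0<t\le t_0).$$

**Assumption 4** (Stochastic sampling)**.** At iteration $k$, a copy $g_k(x)=a_k^Tx-b_k$ of the constraint is drawn independently of the past $\mathcal F_k$. Writing $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, the gradient estimate $G_k$ satisfies

$$\mathbb E_kG_k=\nabla f(x_k),\qquad\|G_k\|\le C_0(1+\|x_k\|).$$

It may depend on $(a_k,b_k)$.

**Remark 1.** Tangent half-spaces have $s=0$ and $\beta=0$. A sampled component of a smooth finite sum is a valid $G_k$. If $m$ constraints are generated independently, as in [7, 9], then one pass through the list realizes Assumption 4 for $m$ steps. Our target is the solution over $K$, which is contained in the polyhedron defined by the list.

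Let $x^*$ solve (1), put $f^*=f(x^*)$, and define

$$\alpha=\frac{d-1}{2}+\beta\ge1,\qquad\omega_*=\alpha+2.$$

We measure feasibility by the signed maximum violation

$$h(x)=\operatorname{dist}(x,K_0)-\rho=\max\Big\{-\rho,\ \max_{a\in S}\big(a^Tx-\sigma(a)\big)\Big\}.$$

Thus $h(x)_+=\operatorname{dist}(x,K)$, and $h(x)<0$ exactly on the interior of $K$. The overall error is

$$\operatorname{err}(x)=\operatorname{dist}(x,K)+(f(x)-f^*)_+.$$

### 2.2 Baseline algorithm: Dynamic barrier amplification

Applied to the constraints $g_k/\tau$, where $\tau>0$ is a length scale, the method of [9] reads

$$x_{k+1}=x_k-\gamma_k\Big(G_k+\frac{A_k}{\tau}B'\Big(\frac{g_k(x_k)}{\tau},\delta\Big)a_k\Big),\qquad A_k=1+\lambda\tanh\frac{g_k(x_k)_+}{\tau}.\tag{2}$$

Here the derivative of the relaxed barrier is $B'(t,\delta)=2+t/\delta$ for $t\ge-\delta$, and $B'(t,\delta)=\delta/|t|$ otherwise.

On $K$ we have $A_k=1$. Hence, if the unamplified mean field has no zero in $K$, no fixed $\lambda$ creates one. We therefore let $\lambda$ grow as the step size decreases. With $\lambda=\omega\tau^2/(2\gamma_k)$, a violation $t>0$ produces an extra displacement of length

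$$\phi(t)=\omega\Big(\tau+\frac{t}{2\delta}\Big)\tanh\frac t\tau=\omega t+O(t^2).\tag{3}$$

### 2.3 Constant-gain amplification strategy

Only a few features of (3) matter.

**Definition 1.** An *admissible profile with gain $\omega>0$* is a Borel function $\phi$ that vanishes on $(-\infty,0]$ and satisfies, for some $\kappa\in(0,1]$ and all $t>0$,

$$\kappa t\le\phi(t)\le(2-\kappa)(t+\rho),\qquad|\phi(t)-\omega t|\le C_0t^2.$$

These conditions imply $\phi(t)\le Ct$. The profile (3) is admissible when $\omega\tau\le\rho$ and $\omega\le2\delta$. The profile $\min\{\omega t,t+\rho\}$ is admissible for every $\omega$, and the relaxed projection profile $\omega t$ is admissible for $\omega<2$.

From a deterministic $x_1$, we run

$$x_{k+1}=x_k-\gamma_kG_k-\phi(g_k(x_k))\,a_k,\qquad\gamma_k=\gamma_1k^{-\theta},\quad0<\theta<1,\tag{4}$$

and return $\bar x_N=\frac1N\sum_{k=1}^Nx_k$. Assumptions 1–4 and the admissibility of $\phi$ are in force throughout.

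**Remark 2.** With the profile (3), rule (4) is (2) with $A_k-1$ in place of $A_k$. Rule (2) itself, with the above $\lambda$ and bounded slack, is also covered. Move the unamplified barrier term into $G_k$, and replace $f$ by $\Phi=f+\mathbb EB(g/\tau,\delta)$. Our results on (4) then hold for $\Phi$ whenever its minimizer is infeasible, which is the case in which amplification is needed.

A short heuristic explains the value of $\omega_*$. At a small distance $v$ from $K$, a violated constraint is violated by about $vU$, where $U$ has density $\alpha(1-u)^{\alpha-1}$ on $[0,1]$. The correction changes the signed distance to about $v(1-\omega U)$, and

$$\mathbb E(1-\omega U)^2=1-\frac{2\omega}{\alpha+1}\Big(1-\frac{\omega}{\alpha+2}\Big).$$

At $\omega=\omega_*$, corrections preserve the squared signed distance in the mean. In equilibrium, the outward drift caused by the objective must then preserve it too. This forces the mean signed distance to vanish.

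## 3 Theoretical framework and convergence analysis

### 3.1 Preliminaries and Lyapunov function

Let $P$ be the projection onto $K_0$, and define

$$H(x)=\frac{\operatorname{dist}(x,K_0)^2-\rho^2}{2\rho}=h(x)+\frac{h(x)^2}{2\rho}.$$

This function is convex, and its gradient $\nabla H(x)=(x-P(x))/\rho$ is $1/\rho$-Lipschitz. Our Lyapunov function is $H^2$.

By Assumption 1, $x^*\in\partial K$ and $\nabla f(x^*)=-\nu n^*$, where $\nu>0$ and $n^*=\nabla H(x^*)$ is the outer unit normal. For a point $x$, write

$$v=h(x)_+,\qquad D=\|x-x^*\|,\qquad z=(x-x^*)^Tn^*,\qquad y=x-x^*-zn^*.$$

Taking $a=n^*$ in the formula for $h$, and using the smoothness of $H$, gives

$$z\le h\le H\le z+\frac{D^2}{2\rho}.\tag{5}$$

For $x\notin K$, let $n=(x-P(x))/(\rho+v)$. This is the outer unit normal at the nearest point $x-vn$ of $K$, and

$$\nabla H(x)=(1+v/\rho)n,\qquad n^T(x-x^*)\ge v,\qquad\|n-n^*\|\le D/\rho.\tag{6}$$

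The last inequality holds because $n$ is the projection of $\nabla H(x)$ onto $\mathbb B$.

The natural length scale at step $k$ is

$$\varepsilon_k=\gamma_k^{1/(\alpha+1)}.$$

Since $\alpha\ge1$ and $\theta<1$,

$$\gamma_k\le C\varepsilon_k^2,\qquad\sum_{k\le N}\varepsilon_k^j\le CN\varepsilon_N^j\quad(j=1,2).\tag{7}$$

A subscript $k$ denotes evaluation at $x_k$ and is often omitted within one step. The positive constants $c,C$ may change from line to line. They depend only on the moment order, the numerical parameters in Section 2, $\|x_1\|$, upper bounds for $\|\sigma\|_{C^4(S)}$ and $\|p\|_{C^2(S)}$, and lower bounds for $\min p$ and $\nu$. Each $x_k$ is a bounded random variable, so all its moments are finite.

### 3.2 Moments of the amplified correction

The following lemma contains the geometry of the problem. It is proved in Appendix A.

**Lemma 1** (Sampled correction)**.** *Fix $x\notin K$, and write $g=g(x)$ and $\phi=\phi(g)$. Uniformly in $x$:*

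*(a) On $\{g>0\}$, we have $g\le v$, $\phi\le Cv$ and $\|a-n\|^2\le2v/(\rho+v)$.*

*(b) $\mathbb P(g>0)\le Cv^\alpha$ and $\mathbb P(g>v/2)\ge c\min\{v,1\}^\alpha$.*

*(c) $\|\mathbb E[\phi\cdot(a-n)]\|\le Cv^{\alpha+2}$.*

*(d) $\big|\mathbb E\phi^2-2(\omega/\omega_*)\,v\,\mathbb E\phi\big|\le Cv^{\alpha+3}$.*

For $x\in K$, the correction is zero. Let $\chi$ be the indicator of $\{g_k(x_k)>0\}$, and let $\Delta=x_{k+1}-x_k$. Since $K$ is bounded,

$$\|G\|\le C(1+v),\qquad\|\Delta\|\le C\big(\gamma(1+v)+v\chi\big),\qquad\mathbb E_k\chi\le Cv^\alpha.\tag{8}$$

We also use a standard recursion bound.

**Lemma 2** (Chung [5])**.** *Let $0<r<1$ and $r'>0$. If nonnegative numbers satisfy $u_{k+1}\le(1-ck^{-r})u_k+Ck^{-r-r'}$ for all large $k$, then $u_k=O(k^{-r'})$.*

This follows by induction from $k^{-r'}-(k+1)^{-r'}=o(k^{-r-r'})$.

### 3.3 Bounding the iterates

#### 3.3.1 Bounding the violation

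A correction with gain above 2 can increase the distance to points of $K$. It never increases the distance to the inner set $K_0$, and this is enough for stability.

**Lemma 3.** *For every $q\ge2$, we have $\mathbb Ev_k^q\le C\varepsilon_k^q$.*

*Proof.* Put $x'=x-\phi a$ and $v'=h(x')_+$. Since $a^TP(x)\le\sigma(a)-\rho$, we have $a^T(x-P(x))\ge g+\rho$. On $\{g>0\}$, admissibility gives

$$(h(x')+\rho)^2\le\|x'-P(x)\|^2\le(v+\rho)^2-2\phi(g+\rho)+\phi^2\le(v+\rho)^2-\kappa\phi\,(g+\rho),$$

where $\phi$ stands for the number $\phi(g)$. Therefore

$$h(x')\le v-\frac{\kappa\phi}{2}\cdot\frac{g+\rho}{v+\rho}.$$

Thus $v'\le v$ always, and $v'\le(1-\kappa^2/8)v$ on $\{g>v/2\}$. Also $v_{k+1}\le v'+C\gamma(1+v)$. By Lemma 1(b) and the mean value theorem,

$$\mathbb E_kv_{k+1}^q\le v^q-cv^q\min\{v,1\}^\alpha+C\gamma(1+v)(v+\gamma)^{q-1}.$$

Fix $R\ge1$, and take $k$ so large that $R\varepsilon\le1$.

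If $v\ge R\varepsilon$, the last term is at most $C'\varepsilon^\alpha v^q$, with $C'$ independent of $R$. The subtracted term is at least $cR^\alpha\varepsilon^\alpha v^q$. Choose $R$ with $cR^\alpha\ge C'+1$.

If $v<R\varepsilon$, both the last term and $\varepsilon^\alpha v^q$ are $O(\varepsilon^{\alpha+q})$.

In either case,

$$\mathbb E_kv_{k+1}^q\le(1-\varepsilon^\alpha)v^q+C\varepsilon^{\alpha+q}.$$

Take expectations and apply Lemma 2. □

Combining Lemma 3 with (8) and Hölder's inequality gives, for every $q\ge1$,

$$\big\|v^r(1+v)^{r'}\big\|_{L^q}\le C\varepsilon^r\quad(r,r'\ge0),\qquad\big\|\mathbb E_k\|\Delta\|^r\big\|_{L^q}\le C\gamma\varepsilon^{r-1}\quad(r\ge1).\tag{9}$$

#### 3.3.2 Bounding the distance to the solution

Put $V_k=\mathbb ED_k^2$.

**Lemma 4.** *For every $q\ge2$, we have $\mathbb ED_k^q\le C\varepsilon_k^{q/2}$. Moreover, $\sum_{k\le N}V_k\le CN\varepsilon_N^2$.*

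*Proof.* **Step 1: All moments.** Taylor's formula gives

$$D_{k+1}^q\le D^q+qD^{q-2}(x-x^*)^T\Delta+C\big(D^{q-2}\|\Delta\|^2+\|\Delta\|^q\big).$$

Feasibility of $x^*$ gives $\phi\,a^T(x-x^*)\ge0$. Strong convexity gives $\nabla f(x)^T(x-x^*)\ge\mu D^2-\nu z$, and (5) gives $z\le v-z_-$. Hence

$$\mathbb ED_{k+1}^q\le(1-q\mu\gamma)\mathbb ED^q-q\nu\gamma\,\mathbb E[D^{q-2}z_-]+C\gamma\,\mathbb E[D^{q-2}\zeta]+C\gamma\varepsilon^{q-1},\tag{10}$$

where $\zeta=v+\gamma^{-1}\mathbb E_k\|\Delta\|^2$. By (9), every $L^r$ norm of $\zeta$ with $r<\infty$ is $O(\varepsilon)$.

Young's inequality gives $CD^{q-2}\zeta\le\mu D^q+C'\zeta^{q/2}$. Dropping the term with $z_-$, we obtain

$$\mathbb ED_{k+1}^q\le(1-\mu\gamma)\mathbb ED^q+C\gamma\varepsilon^{q/2}.$$

Lemma 2 proves the first assertion.

**Step 2: The normal component.** Take $q=3$ in (10). Using $z^2\le Dz_-+v^2$ and the Cauchy–Schwarz inequality,

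$$\mathbb ED_{k+1}^3\le\mathbb ED^3-3\nu\gamma\,\mathbb Ez^2+C\gamma\big(\varepsilon\sqrt{V_k}+\varepsilon^2\big).\tag{11}$$

**Step 3: The tangential component.** Let $\Pi$ be the orthogonal projection onto $(n^*)^\perp$. Then

$$\mathbb E_k\|y_{k+1}\|^2=\|y\|^2-2\gamma y^T\nabla f(x)-2y^T\mathbb E_k[\phi a]+\mathbb E_k\|\Pi\Delta\|^2.$$

We bound the last three terms.

- Since $y^T\nabla f(x^*)=0$, comparison with the point $x^*+y$ gives
$$y^T\nabla f(x)\ge\mu\|y\|^2-L|z|\|y\|\ge\frac\mu2\|y\|^2-\frac{L^2}{2\mu}z^2.$$

- Suppose $v>0$. By (6), $n^Ty\ge v-z\,n^Tn^*$. If $D\le\rho$, then $0\le n^Tn^*\le1$, and $z\le v$ gives $n^Ty\ge0$. If $D>\rho$, then $n^Ty\ge-D\ge-D^4/\rho^3$. Lemma 1 therefore gives
$$-y^T\mathbb E_k[\phi a]\le Cv^{\alpha+1}D^4+Cv^{\alpha+2}D.$$
This also holds when $v=0$. By (9) and Step 1, its expectation is at most $C\gamma(\varepsilon^2+\varepsilon\sqrt{V_k})$.

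- On $\{g>0\}$, we have $\|\Pi a\|\le\|a-n\|+\|n-n^*\|$. Thus
$$\mathbb E_k\|\Pi\Delta\|^2\le C\gamma^2(1+v)^2+Cv^{\alpha+2}(v+D^2).$$
By (7), (9) and Step 1, its expectation is at most $C\gamma\varepsilon^2$.

Consequently,

$$\mathbb E\|y_{k+1}\|^2\le(1-\mu\gamma)\mathbb E\|y\|^2+\frac{L^2}{\mu}\gamma\,\mathbb Ez^2+C\gamma\big(\varepsilon\sqrt{V_k}+\varepsilon^2\big).\tag{12}$$

**Step 4: Combining the components.** Define $W_k=\mathbb E\|y_k\|^2+c_0\mathbb ED_k^3$, where $3\nu c_0=\mu+L^2/\mu$. From (11), (12) and Young's inequality,

$$W_{k+1}\le W_k-\frac\mu2\gamma_kV_k+C\gamma_k\varepsilon_k^2.\tag{13}$$

Since $D^3\le D^2+D^4$, Step 1 gives $W_k\le C(V_k+\varepsilon_k^2)$. Hence $W_{k+1}\le(1-c\gamma_k)W_k+C\gamma_k\varepsilon_k^2$, and Lemma 2 yields $W_k\le C\varepsilon_k^2$.

Now divide (13) by $\gamma_k$ and sum by parts. The increments of $1/\gamma_k$ are bounded, so $\sum_{k\le N}V_k\le C\sum_{k\le N}\varepsilon_k^2$. Apply (7). □

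### 3.4 The Lyapunov balance

Define

$$M_k=\mathbb E_k\phi(g_k(x_k)),\qquad J_k=\frac{v_kM_k}{\gamma_k}\ge0.$$

Lemma 1 gives $M_k\le Cv_k^{\alpha+1}$, so $\mathbb EJ_k\le C\varepsilon_k$.

**Lemma 5** (Balance identity)**.** *We have*

$$\frac{\mathbb E_k[H_{k+1}^2-H_k^2]}{2\gamma_k}=\nu z_k-\Big(1-\frac{\omega}{\omega_*}\Big)J_k+R_k,\qquad\mathbb E|R_k|\le C(V_k+\varepsilon_k^2).\tag{14}$$

*Also, $\|H_k^2\|_{L^q}\le C\varepsilon_k$ for every $q\ge1$, and $\mathbb E(H_{k+1}^2-H_k^2)^2\le C\gamma_k\varepsilon_k^3$.*

*Proof.* On $\{g>0\}$, Lemma 1(a) gives $n^Ta\ge\rho/(\rho+v)$. By (6), it follows that $1\le\nabla H^Ta\le1+v/\rho$. The smoothness of $H$ and (8) then give

$$\eta:=H_{k+1}-H_k=-\gamma\nabla H^TG-\phi+r,\qquad|r|\le C\big(\gamma^2(1+v)^2+v^2\chi\big).$$

In particular, $|\eta+\phi|\le C(\gamma(1+v)^2+v^2\chi)$.

We expand $H_{k+1}^2-H^2=2H\eta+\eta^2$ using the following facts:

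- $H=z+O(D^2)$ and $-\nabla H^T\nabla f=\nu+O(D+D^2)$;
- $|H|\le C(1+v)^2$ everywhere, and $H=v+v^2/(2\rho)$ when $v>0$.

They yield

$$\begin{aligned}
-2\gamma H\nabla H^T\nabla f&=2\gamma\nu z+O\big(\gamma(D^2+D^4)\big),\\
-2HM&=-2vM+O(v^{\alpha+3}),\\
|H|\,\mathbb E_k|r|&\le C(1+v)^4(\gamma^2+v^{\alpha+3}),\\
|\mathbb E_k\eta^2-\mathbb E_k\phi^2|&\le C(1+v)^4(\gamma^2+\gamma v^{\alpha+1}+v^{\alpha+3}).
\end{aligned}$$

Lemma 1(d) replaces $\mathbb E_k\phi^2$ by $2(\omega/\omega_*)vM+O(v^{\alpha+3})$. By (7), (9) and $\mathbb ED^4\le C\varepsilon^2$, every error term has expected absolute value at most $C\gamma(V_k+\varepsilon^2)$. This proves (14).

The bound on $\|H^2\|_{L^q}$ follows from (5) and Lemma 4. Finally,

$$|2H\eta+\eta^2|\le C(1+v)^4\big(\gamma|H|+\gamma^2+v^2\chi\big).$$

The second moment of the right side is at most $C(\gamma^2\varepsilon+\gamma^4+\varepsilon^{\alpha+4})\le C\gamma\varepsilon^3$. □

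It remains to average the left side of (14). Call a random sequence $\mathcal E_N$ *negligible* if

$$\mathcal E_N\to0\ \text{ a.s.}\qquad\text{and}\qquad\mathbb E|\mathcal E_N|\le C\Big(\varepsilon_N+\frac1{N\gamma_N}\Big).$$

**Lemma 6** (Telescoping)**.** *Let $w_k\equiv1$ or $w_k=\varepsilon_k$. Suppose that $Y_k$ is adapted, that $\|Y_k\|_{L^q}\le C_qw_k$ for every $q\ge1$, and that $\mathbb E(Y_{k+1}-Y_k)^2\le C\gamma_k\varepsilon_kw_k^2$. Then*

$$\frac1{Nw_N}\sum_{k=1}^N\frac{\mathbb E_k[Y_{k+1}-Y_k]}{\gamma_k}$$

*is negligible.*

*Proof.* The sum equals

$$\Big[\frac{Y_{N+1}}{\gamma_N}-\frac{Y_1}{\gamma_1}-\sum_{k=2}^NY_k\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)\Big]-Z_N,\qquad Z_N=\sum_{k=1}^N\frac{Y_{k+1}-\mathbb E_kY_{k+1}}{\gamma_k}.$$

Since $w_k/\gamma_k$ is a multiple of a positive power of $k$, Minkowski's inequality bounds the $L^q$ norm of the bracket by $Cw_N/\gamma_N$. After division by $Nw_N$, this is $C/(N\gamma_N)=O(N^{\theta-1})$. Taking $q$ large gives almost sure convergence by the Borel–Cantelli lemma.

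The $k$th increment of the martingale $Z_N$ has variance at most $C\varepsilon_kw_k^2/\gamma_k$. Since $\sum_k\varepsilon_k/(k^2\gamma_k)<\infty$ and $kw_k\uparrow\infty$, martingale convergence and Kronecker's lemma give $Z_N/(Nw_N)\to0$ almost surely. Finally, $\varepsilon_k/\gamma_k$ is increasing, so (7) gives

$$\frac{\mathbb E|Z_N|}{Nw_N}\le C\sqrt{\frac{\varepsilon_N}{N\gamma_N}}\le C\Big(\varepsilon_N+\frac1{N\gamma_N}\Big).\qquad\square$$

### 3.5 Main convergence result

**Theorem 1** (Feasibility threshold)**.** *Run (4) with an admissible profile of gain $\omega$. Almost surely, $x_k\to x^*$, and $x_k\notin K$ for infinitely many $k$. For the averages, the following holds with a deterministic $c>0$.*

*(i) If $\omega<\alpha+2$, then almost surely, for all large $N$,*
$$h(\bar x_N)\ge c\varepsilon_N,\qquad f(\bar x_N)\le f^*-c\varepsilon_N.$$

*(ii) If $\omega>\alpha+2$, then almost surely, for all large $N$,*
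$$h(\bar x_N)\le-c\varepsilon_N,\qquad f(\bar x_N)\ge f^*+c\varepsilon_N.$$

*Proof.* **Step 1: Convergence.** For large $q$, Lemma 4 gives $\sum_k\mathbb ED_k^q<\infty$. Hence $D_k\to0$ almost surely.

**Step 2: Expansion of the average.** Let $Q_N=\sum_{k\le N}(|R_k|+D_k^2)$. Lemmas 4 and 5 give $\mathbb EQ_N\le CN\varepsilon_N^2$. Thus $Q_N/(N\varepsilon_N)$ has summable expectations along $N=2^j$, and tends to zero almost surely along that sequence. Since $Q_N$ is nondecreasing, the whole sequence $Q_N/(N\varepsilon_N)$ is negligible.

By (5), the smoothness of $f$, and Jensen's inequality,

$$|h(\bar x_N)-z(\bar x_N)|+|f^*-f(\bar x_N)-\nu z(\bar x_N)|\le C\|\bar x_N-x^*\|^2\le CQ_N/N.$$

Average (14), recalling that $z$ is affine. Apply Lemma 6 with $Y_k=H_k^2$ and $w_k=\varepsilon_k$. With $\bar J_N=\frac1N\sum_{k\le N}J_k$, we obtain

$$\begin{aligned}
\nu h(\bar x_N)&=(1-\omega/\omega_*)\bar J_N+\varepsilon_N\mathcal E_N,\\
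f^*-f(\bar x_N)&=(1-\omega/\omega_*)\bar J_N+\varepsilon_N\mathcal E_N',
\end{aligned}\tag{15}$$

where $\mathcal E_N$ and $\mathcal E_N'$ are negligible.

**Step 3: The leading term does not degenerate.** The update gives

$$\mathbb E_k[z_{k+1}-z_k]\ge\gamma_k(\nu-LD_k)-M_k.$$

By (9) and Lemma 4, Lemma 6 applies with $Y_k=z_k$ and $w_k=1$. Together with Step 1, it shows that

$$\liminf_{N\to\infty}\frac1N\sum_{k\le N}\frac{M_k}{\gamma_k}\ge\nu\quad\text{a.s.}\tag{16}$$

Since $M_k/\gamma_k\le C(v_k/\varepsilon_k)^{\alpha+1}$, there is $c_1>0$ such that $v_k\le c_1\varepsilon_k$ implies $M_k/\gamma_k\le\nu/2$. By (16), $v_k>c_1\varepsilon_k$ infinitely often.

Considering the cases $v_k\le c_1\varepsilon_k$ and $v_k>c_1\varepsilon_k$ separately also gives

$$J_k\ge c_1\varepsilon_N\Big(\frac{M_k}{\gamma_k}-\frac\nu2\Big)\qquad(k\le N).$$

Hence $\liminf_N\bar J_N/\varepsilon_N\ge c_1\nu/2$ almost surely. Both (i) and (ii) now follow from (15). □

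## 4 Convergence rate analysis: The critical gain

On either side of the threshold, (15) shows that feasibility and objective value are exchanged at the rate $\nu$. At the threshold, both leading errors vanish.

### 4.1 Main rate result

**Theorem 2** (Rates)**.** *If $\omega\ne\alpha+2$, then for all large $N$,*

$$cN^{-\theta/(\alpha+1)}\le\mathbb E\operatorname{err}(\bar x_N)\le CN^{-\theta/(\alpha+1)}.$$

*If $\omega=\alpha+2$ and $\theta=(\alpha+1)/(\alpha+2)$, then*

$$\mathbb E|h(\bar x_N)|+\mathbb E|f(\bar x_N)-f^*|\le CN^{-2/(\alpha+2)}.$$

*Proof.* For $\omega\ne\omega_*$, the upper bound follows from (15) and $\mathbb E\bar J_N\le C\varepsilon_N$. The lower bound follows from Theorem 1 and Fatou's lemma.

For $\omega=\omega_*$, the terms with $\bar J_N$ vanish from (15). What remains has expected absolute value at most $C\varepsilon_N(\varepsilon_N+1/(N\gamma_N))$. For the stated $\theta$, both $\varepsilon_N$ and $1/(N\gamma_N)$ are constant multiples of $N^{-1/(\alpha+2)}$. □

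**Remark 3.** If an interior point $x^\circ$ of $K$ is known, the same rate is available with exact feasibility at any fixed confidence level. Take $\Gamma\ge1$ and $t=\Gamma N^{-2/(\alpha+2)}\le1$, and return $(1-t)\bar x_N+tx^\circ$. By the convexity of $h$ and Markov's inequality, this point lies in $K$ with probability at least $1-C/\Gamma$. By the convexity of $f$, its expected excess objective value is at most $Ct$. Here $C$ also depends on $x^\circ$.

### 4.2 Comparison with the sampled program

Let $x_N^{\rm sp}$ minimize $f$ subject to $g_1(x)\le0,\dots,g_N(x)\le0$.

**Proposition 1.** *For every $p_0\in(0,1)$ there is $c>0$ such that, for all large $N$, with probability at least $p_0$,*

$$\operatorname{dist}(x_N^{\rm sp},K)\ge cN^{-1/\alpha},\qquad f^*-f(x_N^{\rm sp})\ge cN^{-1/\alpha}.$$

*Proof.* Put $t=c'N^{-1/\alpha}$. By Lemma 1(b), the point $x^*+tn^*$ satisfies all $N$ constraints with probability at least $1-CNt^\alpha$. This exceeds $p_0$ for small $c'$. On that event, for large $N$,

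$$f(x_N^{\rm sp})\le f(x^*+tn^*)\le f^*-\nu t/2.$$

Convexity and (5) give $f(x)\ge f^*-\nu h(x)$ for every $x$. Therefore $h(x_N^{\rm sp})\ge t/2$. □

We have $2/(\alpha+2)>1/\alpha$ exactly when $\alpha>2$. In that range, one critical pass over the constraints has asymptotically smaller maximum violation and smaller objective error than the exact solution of the sampled program.

### 4.3 A lower bound for all algorithms

**Theorem 3** (Minimax lower bound)**.** *Fix $d\ge3$, $\beta>2$ and $e\in S$, and let $f(x)=\frac12\|x-2e\|^2$. For every large $N$ there are two constraint laws satisfying Assumptions 1–3, with all bounds listed in Section 3.1 independent of $N$, with the following property. Every possibly randomized estimator $\hat x$ based on $N$ independent constraints satisfies*

$$\mathbb E\operatorname{err}(\hat x)\ge cN^{-2/(\alpha+2)}$$

*under at least one of the two laws. For tangent constraints ($s=0$, $\beta=0$), the same statement holds with $cN^{-4/(d-1)}$.*

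The proof is in Appendix B. The estimator may know $f$ and store every constraint. Since the constant in the critical bound of Theorem 2 is uniform under the listed bounds, the critical method is minimax rate optimal when $\beta>2$.

## 5 Applications

### 5.1 The ellipsoid benchmark

The benchmark of [7, 9] is built from $K=\{x:x^TQx\le100\}$, where $d=50$ and the eigenvalues of $Q$ lie in $[1,1.5]$. The support function is smooth, and all radii of curvature are at least $20/3$. Thus Assumption 2 holds with $\rho=20/3$.

If the tangency points have a positive $C^2$ density, so do their normals. After the constraints are normalized, Assumption 3 holds with $\beta=0$. The critical gain is therefore $26.5$ for every objective satisfying Assumption 1. In the parameters of (2), the general tangent threshold reads

$$\lambda_k=\frac{(d+3)\tau^2}{4\gamma_k}.$$

Table 1: Exponent $r$ in the error $N^{-r}$. Larger is better.

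| Method | General $\alpha$ | Tangent constraints |
|---|---|---|
| Rule (4), $\omega\ne\omega_*$ | $<1/(\alpha+1)$ | $<2/(d+1)$ |
| Sampled program | $\le1/\alpha$ | $\le2/(d-1)$ |
| Rule (4), critical gain | $\ge2/(\alpha+2)$ | $\ge4/(d+3)$ |
| Any algorithm, worst case | $\le2/(\alpha+2)$ if $\beta>2$ | $\le4/(d-1)$ |

These statements are asymptotic, and their constants depend on $d$. We do not claim that the experiments in [9], with $10^4$ constraints in dimension 50, reach this regime.

### 5.2 A robust linear constraint

Consider the constraint $u^Tx\le1$, where $u$ consists of the first $d$ coordinates of a uniform point in the unit ball of $\mathbb R^q$, $q\ge d$. Then $K=\mathbb B$, and the density of $u$ is proportional to $(1-\|u\|^2)^{(q-d)/2}$.

The normal $u/\|u\|$ is uniform and independent of the slack $1/\|u\|-1$. Assumption 3 holds with $\beta=(q-d+2)/2$, so the critical gain is $(q+5)/2$. The critical method has error $O(N^{-4/(q+5)})$, whereas the sampled program has error at least of order $N^{-2/(q+1)}$. For $q\ge d+3$, this example lies in the range $\beta>2$ of Theorem 3.

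## 6 Conclusion

For constraints sampled around a smooth convex body, amplification has a sharp threshold at the gain $\alpha+2$. No admissible profile keeps the individual iterates feasible, but every gain above the threshold eventually keeps their average strictly feasible. At the threshold, the first-order trade-off between feasibility and accuracy disappears. The resulting rate beats the sampled program when $\alpha>2$ and is minimax optimal when $\beta>2$.

**Future work**

- **Tangent constraints:** Can a method that stores $O(d)$ numbers close the gap between the exponents $4/(d+3)$ and $4/(d-1)$?
- **Corners:** Our proof uses a smooth boundary. The case of several active smooth pieces remains open.
- **Unknown slack exponent:** The critical method requires $\beta$ and a lower bound for $\rho$. We do not know whether its rate can be retained when $\beta$ is learned online.

## A Proof of Lemma 1

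Let $\hat x=x-vn\in\partial K$, and define

$$u(a)=\sigma(a)+v-a^Tx=\big[\sigma(a)-a^T\hat x\big]+v(1-a^Tn).$$

Then $g=v-u(a)-s$. The bracket vanishes at $a=n$ and has uniformly bounded $C^4(S)$ norm. Since $\sigma(a)\ge a^TP(x)+\rho$, it is at least $\rho(1-a^Tn)$. Hence

$$\tfrac12(\rho+v)\|a-n\|^2\le u(a)\le C(1+v)\|a-n\|^2.\tag{17}$$

This proves (a). It also shows that $g>v/2$ whenever both $\|a-n\|^2$ and $s$ are smaller than $c\min\{v,1\}$. By Assumption 3, this proves the second part of (b).

For $v$ bounded away from zero, the remaining assertions follow from $\phi\le Cv$. We may therefore assume that $v$ is small.

**Step 1: Integrals over a cap.** Write $a=n\cos r+e\sin r$, with $e\in S\cap n^\perp$. The surface element is $\sin^{d-2}r\,dr\,de$. For any function $w$ with bounded $C^2(S)$ norm, Taylor's formula gives

$$u=u_2(e)r^2+u_3(e)r^3+O(r^4),\qquad w=w(n)+w_1(e)r+O(r^2).$$

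Here $\rho/2\le u_2\le C$. The substitution $(r,e)\mapsto(-r,-e)$ leaves $a$ unchanged, so $u_2$ is even, while $u_3$ and $w_1$ are odd.

The function $u$ increases in $r$ near zero. By (17), for $0<t\le v$ the set $\{u<t\}$ is therefore $\{r<R(e,t)\}$, where

$$R(e,t)=\sqrt{\frac t{u_2}}-\frac{u_3t}{2u_2^2}+O(t^{3/2}).$$

The radial integral of $w$ is

$$\frac{w(n)R^{d-1}}{d-1}+\frac{w_1R^d}{d}+O(R^{d+1}).$$

Its coefficient of $t^{d/2}$ is odd in $e$ and integrates to zero. Thus

$$\int_{\{u<t\}}w\,da=\Lambda w(n)t^{(d-1)/2}+O(t^{(d+1)/2}),\qquad\Lambda=\frac1{d-1}\int u_2^{-(d-1)/2}\,de.\tag{18}$$

**Step 2: Adding the slack.** Let $\psi$ be the constant 1 or a coordinate of $a-n$. Assumption 3 gives

$$\mathbb E[\psi(a)\mathbf 1_{\{u+s<t\}}]=\int_{\{u<t\}}\psi\,p\,(t-u)^\beta\,da+O(t^{\alpha+1}).$$

If $\beta=0$, apply (18) with $w=\psi p$. If $\beta>0$, first write

$$(t-u)_+^\beta=\int_0^t\beta(t-t')^{\beta-1}\mathbf 1_{\{u<t'\}}\,dt',$$

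and then apply (18). In both cases,

$$\mathbb E[\psi(a)\mathbf 1_{\{u+s<t\}}]=\Lambda'\psi(n)t^\alpha+O(t^{\alpha+1}),\tag{19}$$

where $\Lambda'$ is bounded and does not depend on $\psi$ or $t$. Taking $\psi=1$ and $t=v$ completes the proof of (b).

**Step 3: The moments.** We have

$$g_+=\int_0^v\mathbf 1_{\{u+s<t\}}\,dt,\qquad g_+^2=\int_0^v2(v-t)\mathbf 1_{\{u+s<t\}}\,dt.$$

By (19), $\mathbb E[g_+(a-n)]=O(v^{\alpha+2})$, and

$$\mathbb Eg_+=\frac{\Lambda'v^{\alpha+1}}{\alpha+1}+O(v^{\alpha+2}),\qquad\mathbb Eg_+^2=\frac{2\Lambda'v^{\alpha+2}}{(\alpha+1)(\alpha+2)}+O(v^{\alpha+3}).$$

Substituting $\phi=\omega g_++O(v^2\mathbf 1_{\{g>0\}})$ proves (c) and (d). □

## B Proof of Theorem 3

We use Le Cam's two-point method [18, Chapter 2]. Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Let $\ell>0$ be small.

**Step 1: Two bodies.** On $S$, define

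$$\xi(a)=\ell^2\psi(\|a-e\|^2/\ell),\qquad\sigma^0=1,\qquad\sigma^1=1-\xi.$$

The derivatives of $\xi$ of order $j\le4$ are $O(\ell^{2-j/2})$, so the $C^4$ norms are bounded uniformly in $\ell$.

Extend $\sigma^1-\frac12$ homogeneously of degree one. At $a\in S$, its Hessian annihilates $a$ and equals $\frac12I+O(\ell)$ on $a^\perp$. The extension is therefore convex, and is a support function. Thus $\sigma^0$ and $\sigma^1$ define bodies $K^0=\mathbb B$ and $K^1\subset\mathbb B$ satisfying Assumption 2 with $\rho=1/2$. For both, $\nu=\operatorname{dist}(2e,K^i)\ge1$.

The solution over $K^0$ is $e$, and $\sigma^1(e)=1-\ell^2$. The errors in the two problems therefore satisfy, for every $x$,

$$\operatorname{err}_0(x)+\operatorname{err}_1(x)\ge(1-e^Tx)+(e^Tx-1+\ell^2)=\ell^2.\tag{20}$$

**Step 2: Two laws.** Let $a$ be uniform on $S$. For a number $\xi\in[0,\ell^2]$, put

$$T_\xi(t)=t+\xi\psi(t/\ell).$$

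Then $1/2\le T_\xi'\le1$, $T_\xi(-\xi)=0$, and $T_\xi(t)=t$ for $t\ge\ell$. Given $a$, let $b-1$ have distribution function $T_\xi(t)_+^\beta$ for $t\le1$. Use $\xi=0$ in problem 0 and $\xi=\xi(a)$ in problem 1.

The slack $s=b-1+\xi$ has conditional distribution function $T_\xi(t-\xi)^\beta$ on $[0,1]$. For $t\le\ell/2$, this equals $t^\beta$. For $t>\ell/2$, we have $0\le t-T_\xi(t-\xi)\le\ell^2\le4t^2$, so it differs from $t^\beta$ by at most $4\beta t^{\beta+1}$. Hence Assumption 3 holds uniformly in $\ell$, and the feasible sets are $K^0$ and $K^1$.

**Step 3: Statistical distance.** The conditional density of $b-1$ is $q_\xi=\beta(T_\xi)_+^{\beta-1}T_\xi'$ on $t\le1$. For each $t$, its square root is absolutely continuous in $\xi$, and

$$|\partial_\xi\sqrt{q_\xi}|\le CT_\xi^{(\beta-3)/2}\,\mathbf 1_{\{0<T_\xi\le\ell\}}$$

almost everywhere. Since $\beta>2$, the square of the right side has integral at most $C\ell^{\beta-2}$. The Cauchy–Schwarz inequality gives

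$$\int(\sqrt{q_\xi}-\sqrt{q_0})^2\,dt\le C\xi^2\ell^{\beta-2}\le C\ell^{\beta+2}.$$

Also, $\mathbb P(\xi(a)\ne0)\le C\ell^{(d-1)/2}$. The squared Hellinger distance between the two constraint laws is therefore at most $C\ell^{\alpha+2}$.

Squared Hellinger distance is subadditive under products, and Hellinger distance dominates total variation. With $\ell=c'N^{-1/(\alpha+2)}$ and $c'$ small, the laws of the two $N$-samples are thus within total variation $1/2$. By (20), every estimator satisfies

$$\mathbb E^{(0)}\operatorname{err}_0(\hat x)+\mathbb E^{(1)}\operatorname{err}_1(\hat x)\ge\ell^2/2,$$

where $\mathbb E^{(i)}$ denotes expectation in problem $i$. This proves the first assertion.

For tangent constraints, take $b=\sigma^i(a)$ instead. The two samples can be coupled to agree unless some $\xi(a_k)$ is nonzero. Their total variation distance is then at most $CN\ell^{(d-1)/2}$. Taking $\ell=c'N^{-2/(d-1)}$ in (20) proves the second assertion. □
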